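# Fine-Tuned Survival Kernets: $d+2$ Clusters Attain the Minimax Rate, and Many Clusters Can Be Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

A survival kernet predicts survival curves from a kernel-weighted combination of cluster summaries. These summaries are either counts of deaths and of individuals at risk, or free parameters fitted in a step called *summary fine-tuning*. Only the count version has a known accuracy guarantee. We ask how many clusters a kernet needs when its summaries are fitted by maximum likelihood. For a Gaussian kernel on a $d$-dimensional embedding space, the answer is $d+2$, whatever the sample size $n$. With $d+2$ suitably placed clusters, every near-maximizer of the likelihood attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$ for $\alpha$-Hölder hazards away from the boundary of the support, with no log factor. With $d+1$ clusters, no choice of summaries is consistent for all distributions, and count summaries need order $n^{d/(2\alpha+d)}$ clusters to attain the rate. The picture reverses for the $\varepsilon$-net kernets whose count version is known to be nearly minimax: fitting their summaries to near-optimal likelihood is inconsistent. Finally, we show that the accurate $(d+2)$-cluster model stores the locations of individual training points in its at-risk summaries, while the survival curve displayed for its central cluster collapses to zero.

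## 1 Introduction

A survival model is easier to inspect if it describes patients through a short list of groups. Survival kernets (Chen, 2024) are designed this way. Training points are clustered in a learned embedding space, each cluster stores a table of deaths and individuals at risk, and a prediction pools these tables with kernel weights. Each cluster is then shown to the user as a survival curve.

Chen proves a nearly minimax error bound when the tables hold actual counts and the number of clusters grows polynomially with the sample size. His best-performing variant instead treats the tables as parameters and fits them to the training data. He leaves the analysis of this fine-tuning step open. The step also appears in the competing risks extension by Shen and Chen (2025).

One might expect fine-tuning to reduce noise in the tables while leaving the role of the clusters unchanged. We therefore ask a basic question: *how many clusters does a fine-tuned kernet need?* We hold the embedding fixed, use the observed death times as the time grid, and fit the summaries by maximum likelihood. Our findings are as follows:

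- A constant number of clusters attains the minimax rate. For almost every placement of the cluster exemplars, it is enough that one of them lies inside the convex hull of the others (Theorem 4).
- This geometric condition is necessary, so the exact threshold for the Gaussian kernel is $d+2$ clusters. Count summaries need polynomially many clusters, for any kernel (Theorem 6).
- In the regime where Chen's guarantee is nearly minimax, fine-tuning to near-optimal likelihood is inconsistent (Theorem 7).
- Accurate predictions do not make the displayed cluster curves meaningful (Corollary 5).

Table 1 summarizes the comparison.

**Table 1:** Worst-case accuracy of survival kernets.

| Summaries | $d+2$ clusters, Gaussian kernel | Order $n^{d/(2\alpha+d)}$ clusters, truncated kernel |
|---|---|---|
| Counts | inconsistent (Theorem 6) | minimax up to a log factor (Chen, 2024) |
| Maximum likelihood | **minimax** in the interior (Theorem 4) | **inconsistent** (Theorem 7) |

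Existing rate guarantees for prototype methods use polynomially many prototypes. This is the case for kernel netting (Kpotufe and Verma, 2017), for kernets, and for the classifiers of Györfi and Weiss (2021) and Kerem and Weiss (2023). Likewise, the universal approximation theorem for mixtures of experts by Nguyen et al. (2016) lets the number of experts grow. Our number of clusters stays fixed because the at-risk summaries act as mixture weights that change at every death time. Time-dependent gates have been studied empirically by Lee et al. (2025), and Bladt et al. (2026) show that unequal censoring can push a pooled Kaplan–Meier curve far outside the range of its components.

The closest work in technique is by Lu et al. (2023). They show that the constrained likelihood of the additive hazards model splits over event times, and that each piece is maximized on an edge of a cone. We begin from an analogous splitting. Our per-event problem is nonlinear, and its solution turns out to be a smoothing kernel. The resulting estimator is a survival analogue of the "internally" normalized kernel estimators of Mack and Müller (1989); see also Jones et al. (1994).

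## 2 Background

**Model.** We observe i.i.d. triples $(X_i,Y_i,D_i)$ for $i=1,\dots,n$. Here $X_i\in\mathcal X\subset\mathbb R^d$ is an embedding vector with density $f$. Given $X_i$, the survival time $T_i$ and censoring time $T_i'$ are independent and have densities. We set $Y_i=\min(T_i,T_i')$ and $D_i=\mathbf 1\{T_i\le T_i'\}$. Write $\lambda(t|x)$ for the hazard, $H(t|x)=\int_0^t\lambda(s|x)\,ds$, and $S=e^{-H}$.

Let $t_1<\dots<t_m$ be the observed death times, which are almost surely distinct. Let $y_\ell$ be the embedding vector of the individual who dies at $t_\ell$, and let $\mathcal R_\ell=\{j:Y_j>t_\ell\}$ index the *survivors* of step $\ell$.

**Prediction task.** Fix a horizon $t_*>0$. For $A\subseteq\mathcal X$, the error of an estimate $\widehat S$ is
$$
\mathcal L_A=\frac1{t_*}\int_A\int_0^{t_*}\big(\widehat S(t|x)-S(t|x)\big)^2\,dt\,f(x)\,dx .
$$
The error used by Chen (2024) is $\mathcal L_{\mathcal X}$.

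**Survival kernets.** A kernet has a set $Q$ of $k$ exemplars, one per cluster, a kernel $K$, and summaries $\mathbf D_q(\ell)$ and $\mathbf R_q(\ell)$. It predicts
$$
h_\ell(x)=\frac{\sum_{q\in Q}K(x,q)\mathbf D_q(\ell)}{\sum_{q\in Q}K(x,q)\mathbf R_q(\ell)},
\qquad
\widehat S(t|x)=\prod_{\ell:\,t_\ell\le t}\big(1-h_\ell(x)\big).
\tag{2.1}
$$
If all weights at $x$ vanish, it outputs the overall Kaplan–Meier curve. The curve displayed for cluster $q$ is
$$
\widehat S_q(t)=\prod_{\ell:\,t_\ell\le t}\big(1-\mathbf D_q(\ell)/\mathbf R_q(\ell)\big).
$$
With *count summaries*, $\mathbf D_q(\ell)$ and $\mathbf R_q(\ell)$ are the numbers of members of cluster $q$ who die at $t_\ell$ and who are at risk at $t_\ell$.

**Summary fine-tuning.** Here $\mathbf D_q(\ell)$ and the censoring summaries $\mathbf C_q(\ell)$ range over all positive numbers, and
$$
\mathbf R_q(\ell)=\mathbf D_q(\ell)+\mathbf C_q(\ell)+\mathbf R_q(\ell+1),\qquad \mathbf R_q(m+1)=0 .
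$$
We fit them with the negative log likelihood of Brown (1975),
$$
L_{\rm NLL}=\frac1n\sum_{\ell=1}^mJ_\ell(h_\ell),\qquad
J_\ell(h)=-\log h(y_\ell)-\sum_{j\in\mathcal R_\ell}\log\big(1-h(X_j)\big).
$$
This is Chen's fine-tuning objective without its ranking term. The infimum need not be attained. We therefore allow arbitrary data-dependent summaries and state our results in terms of their *optimization gap*
$$
\Delta:=L_{\rm NLL}-\inf L_{\rm NLL}.
$$

The requirement that $\mathbf R_q$ decrease over time appears to tie the time steps together. In fact it places no restriction on the predictions. Let $\mathcal H$ be the set of functions $\sum_qK(\cdot,q)a_q\big/\sum_qK(\cdot,q)a_q'$ with $0<a_q<a_q'$. Define the *mass* of a function $g$ at step $\ell$ as $M_\ell(g)=\sum_{j\in\mathcal R_\ell}g(X_j)$.

**Lemma 1.** *Every sequence $h_1,\dots,h_m\in\mathcal H$ is realized by some positive summaries. Hence $\Delta=\frac1n\sum_\ell\Delta_\ell$, where $\Delta_\ell:=J_\ell(h_\ell)-\inf_{\mathcal H}J_\ell\ge0$. Moreover, $M_\ell(h_\ell)\le2+2\Delta_\ell$.*

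All proofs are in Appendix A.

## 3 Fine-Tuning with a Fixed Number of Clusters

In this section, the kernel is the untruncated Gaussian $K(x,q)=\exp(-\|x-q\|^2/(2b))$. The exemplars are fixed in advance, for example as an $\varepsilon$-net of an independent sample.

### 3.1 Assumptions

Let $r_t(x)=f(x)\,\mathbb P(Y\ge t\mid X=x)$ be the density of individuals at risk. Fix a compact convex set $\mathcal X$ with nonempty interior, an exponent $\alpha\in(0,1]$, and constants $0<\theta<1/\mathrm{vol}(\mathcal X)<L$.

**Assumption A.** *For all $t\in[0,t_*]$ and $x,x'\in\mathcal X$, we have $\theta\le r_t(x)\le L$, $\lambda(t|x)\le L$, and*
$$
|r_t(x)-r_t(x')|+|\lambda(t|x)-\lambda(t|x')|\le L\|x-x'\|^\alpha .
$$

Let $\mathcal P$ be the class of such distributions. Unlike Chen (2024), we require a full-dimensional support and a Hölder design density.

### 3.2 The Geometry of the Exemplars

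For a probability vector $p$ on $Q$ and $z,u\in\mathbb R^d$, define
$$
Z_p(u)=\sum_{q\in Q}p_qe^{\langle q,u\rangle},\qquad
g_{z,p}(u)=\frac{e^{\langle z,u\rangle}}{Z_p(u)},\qquad
F(z,p)=\int_{\mathbb R^d} g_{z,p},\qquad
V(z)=\min_pF(z,p).
$$
For $q\in Q$, the function $g_{q,p}$ is a softmax weight of cluster $q$, scaled to equal 1 at the origin. Thus $V(q)$ measures how concentrated that weight can be made. We call a point *interior* if it lies in the interior of $\mathrm{conv}(Q)$.

**Definition 2.** The set $Q$ is *regular* if $V$, restricted to $Q$, has a unique minimizer $q^*$ and $V^*:=V(q^*)$ is finite.

**Claim 3.**

*(a) $V(z)<\infty$ if and only if $z$ is interior. The minimizing $p$ is then unique.*

*(b) The function $\log V$ is strictly convex on the interior of $\mathrm{conv}(Q)$.*

*(c) If exactly one exemplar is interior, then $Q$ is regular. For every $k$, Lebesgue-almost every $k$-tuple with at least one interior exemplar is regular.*

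For regular $Q$, let $p^*$ minimize $F(q^*,\cdot)$ and put $\psi=g_{q^*,p^*}$.

The basic example has $d+2$ exemplars: the vertices $q_0,\dots,q_d$ of a simplex, and an interior point $q^*$ with barycentric coordinates $\pi_0,\dots,\pi_d$. In this case
$$
\psi(u)=1\Big/\sum_{i=0}^d\pi_ie^{\langle q_i-q^*,u\rangle}.
$$
For $Q=\{-1,0,1\}\subset\mathbb R$, this is the hyperbolic secant.

### 3.3 Theoretical Guarantee on Prediction Accuracy

**Theorem 4.** *Let $Q$ be regular and let $A$ be a compact subset of the interior of $\mathcal X$. There are constants $b_0,C>0$, depending only on $Q,\mathcal X,A,t_*,\alpha,\theta,L$, with the following property. If $n\ge2$, $b\le b_0$ and $nb^d\ge C\log n$, then for every distribution in $\mathcal P$ and every rule for choosing positive summaries,*
$$
\mathbb E\mathcal L_A\le C\Big(b^{2\alpha}+\frac1{nb^d}+\mathbb E\Delta\Big),
\qquad
\mathbb E\mathcal L_{\mathcal X}\le C\Big(b^{2\alpha}+b+\frac1{nb^d}+\mathbb E\Delta\Big).
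$$

Take $b\asymp n^{-1/(2\alpha+d)}$ and optimize until $\mathbb E\Delta=O(n^{-2\alpha/(2\alpha+d)})$. Then $\mathbb E\mathcal L_A=O(n^{-2\alpha/(2\alpha+d)})$, which is the minimax rate. When $\alpha\le1/2$, this rate holds on all of $\mathcal X$. Note that the effective bandwidth $b$ is the *variance* of the Gaussian kernel, rather than its standard deviation.

**High-level proof overview.** By Lemma 1, each time step is fitted separately and contains one death. The best hazard at that step is the most concentrated bump around $y_\ell$ that the model can form. Rescaling the at-risk summaries translates the softmax weights, so the bump of an interior exemplar can be placed anywhere. We show that near-optimality forces $h_\ell$ to be close to
$$
h_\ell^\circ(x)=\frac{\psi\big((x-y_\ell)/b\big)}{V^*\,nb^d\,r_{t_\ell}(y_\ell)} .
\tag{3.1}
$$
The sum of these functions over $t_\ell\le t$ is a kernel estimator of $H(t|x)$ with one kernel per death. In this sense, fine-tuning undoes the compression of the training set.

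Two points need care. The parameters are unbounded and most softmax weights are not integrable, so we use convexity to reduce the random optimization problem to finitely many sample averages. Deaths near the boundary have differently shaped optimizers, so we use log-concavity to show that their effect stays local.

### 3.4 Model Interpretability

The same analysis shows what the fitted summaries contain.

**Corollary 5.** *Fix a regular $Q$ and a distribution in $\mathcal P$. Suppose that $b\to0$, $nb^d/\log n\to\infty$ and $\mathbb E\Delta\to0$, so that $\mathbb E\mathcal L_{\mathcal X}\to0$.*

*(a) For each $t\le t_*$ with $\mathbb P(Y\le t,D=1)>0$, there is $c>0$ such that $\widehat S_{q^*}(t)\le\exp(-cb^{-d})$ with probability tending to 1.*

*(b) There is an affine map, depending only on $Q$ and $b$, that sends $(\log\mathbf R_q(\ell))_{q\in Q}$ to within distance $b$ of $y_\ell$ for all but $o_{\mathbb P}(n)$ of the steps with $t_\ell\le t_*$.*

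Thus the plot for cluster $q^*$ reports almost immediate death, however mild the true hazard is, even though the predictions are consistent. Meanwhile the at-risk summaries, which the plot does not show, record where the individual deaths occurred.

### 3.5 Lower Bounds

**Theorem 6.** *Let $A\subseteq\mathcal X$ be compact with nonempty interior. There is $c>0$, depending only on $\mathcal X,A,t_*,\alpha,\theta,L$, such that the following hold.*

*(a) Every estimator has $\sup_{\mathcal P}\mathbb E\mathcal L_A\ge c\,n^{-2\alpha/(2\alpha+d)}$.*

*(b) Every kernet with count summaries and at most $k$ clusters has $\sup_{\mathcal P}\mathbb E\mathcal L_A\ge c\,k^{-2\alpha/d}$. The kernel, exemplars and clusters may be arbitrary functions of $X_1,\dots,X_n$.*

*(c) There is a distribution in $\mathcal P$ under which every Gaussian kernet with $k$ exemplars, none of them interior, has $\mathcal L_A\ge c/k^2$. This holds for every bandwidth, time grid and choice of summaries.*

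Part (a) is the standard minimax bound, included for our class. Part (b) shows that count summaries need order $n^{d/(2\alpha+d)}$ clusters to attain it. A set of at most $d+1$ points has no interior exemplar, so part (c) and Theorem 4 identify $d+2$ as the exact threshold.

## 4 Fine-Tuning an $\varepsilon$-Net Kernet

We now turn to the setting of Chen's guarantee. Fix $\beta\in(0,1)$. Scan $X_1,\dots,X_n$ in order, and make a point an exemplar if it is farther than $\beta\tau$ from all earlier exemplars. Use the truncated kernel
$$
K(x,q)=K_n(\|x-q\|)\,\mathbf 1\{\|x-q\|\le\tau\},
$$
where $K_n$ is nonincreasing and $0<K_n(0)\le\kappa K_n(\tau)$ for a constant $\kappa$. This covers the box kernel and Gaussians truncated at a fixed number of standard deviations.

With count summaries and $\tau\asymp n^{-1/(2\alpha+d)}$, Chen (2024) proves that this kernet is minimax up to a log factor. His assumptions and ours both hold, for example, when $X$ is uniform and the survival and censoring times are exponential with suitable smooth rates.

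**Theorem 7.** *Consider any distribution in $\mathcal P$ with $\mathbb P(T\le t_*)>0$. Suppose that $\tau\to0$ and $n\tau^d/\log n\to\infty$. If the summaries are fine-tuned so that $\mathbb E\Delta\to0$, then*
$$
\liminf_{n\to\infty}\mathbb E\mathcal L_{\mathcal X}>0 .
$$

**High-level proof overview.** The bumps available to a truncated kernel are tied to the net and cannot be translated. Consider a thin lens where two kernel supports barely overlap. For a death outside the lens, the likelihood drives the hazard on the lens to zero. For a death inside it, the hazard must be spread over a much larger region. The lens therefore receives too little total hazard. A random greedy net contains such lenses on a positive fraction of the space.

## 5 Discussion

For likelihood-fitted summaries, the number of clusters is not a useful measure of model complexity. What matters is which bumps the kernel can form at a single death time. We close with the limits of our analysis.

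**Optimization.** Our results describe summaries with nearly optimal likelihood. The construction in Lemma 1 can require at-risk summaries of enormous dynamic range. Chen's experiments start from counts, add a ranking loss, and limit the training budget. We have not analyzed that procedure or run experiments, and Theorem 7 does not contradict the gains he reports. It does show that a consistency proof for fine-tuning in that regime must use something beyond near-optimality of the likelihood.

**Storage.** A kernet with $d+2$ clusters still stores $2(d+2)m$ numbers. Theorem 4 is a statement about the number of clusters, and Corollary 5(b) explains why it gives no compression of the data.

**Boundaries and spheres.** We do not know whether the extra term $b$ in the bound on $\mathcal L_{\mathcal X}$ is necessary when $\alpha>1/2$. Embeddings constrained to a sphere, as in Chen's experiments, are outside our assumptions.

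## Appendix A. Proofs

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $B(x,s)$ is a closed ball. The *$q$-th component* of $h_\ell$ is
$$
h_\ell^q(x)=\frac{K(x,q)\mathbf D_q(\ell)}{\sum_{q'}K(x,q')\mathbf R_{q'}(\ell)} .
$$
We write $\widehat H(t|x)=\sum_{t_\ell\le t}h_\ell(x)$. When comparing values of $J_\ell$, we may use pointwise limits of elements of $\mathcal H$, since $J_\ell$ is continuous wherever it is finite.

### A.1 Proof of Lemma 1

Let $h_\ell$ have coefficients $a_q(\ell)<a_q'(\ell)$. Put $s_m=1$. Going backward in $\ell$, choose $s_\ell$ so large that
$$
s_\ell\big(a'_q(\ell)-a_q(\ell)\big)>s_{\ell+1}a'_q(\ell+1)\quad\text{for all }q.
$$
Set $\mathbf D_q(\ell)=s_\ell a_q(\ell)$ and $\mathbf R_q(\ell)=s_\ell a_q'(\ell)$. Then every $\mathbf C_q(\ell)$ is positive, and $s_\ell$ cancels in (2.1).

For the mass bound, note that $h_\ell/2\in\mathcal H$ and that $-\log(1-z)+\log(1-z/2)\ge z/2$. Hence
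$$
\Delta_\ell\ge J_\ell(h_\ell)-J_\ell(h_\ell/2)\ge M_\ell(h_\ell)/2-\log 2 .\qquad\blacksquare
$$

### A.2 Proof of Claim 3

**(a)** If $z$ is interior and $p$ is uniform, then $g_{z,p}(u)\le ke^{-c\|u\|}$, so $V(z)<\infty$. Suppose instead that $z$ is not in the interior of the convex hull of the support of $p$. Then some unit vector $v$ has $\langle z-q,v\rangle\ge0$ for all $q$ in that support. The positive function $g_{z,p}$ is nondecreasing in direction $v$, so $F(z,p)=\infty$.

The function $F(z,\cdot)$ is lower semicontinuous by Fatou's lemma. It is strictly convex where finite, because distinct exponentials are linearly independent. For interior $z$, it therefore has a unique minimizer $p$.

We record the optimality conditions for this minimizer. Moving a fraction $s$ of the mass of $p$ to $q$ multiplies $Z_p$ by $1-s+sg_{q,p}$. This cannot decrease $F$, which rearranges to
$$
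\int\frac{g_{z,p}\,g_{q,p}}{1-s+sg_{q,p}}\le\int\frac{g_{z,p}}{1-s+sg_{q,p}}\le\frac{V(z)}{1-s}.
$$
Let $s\to0$ and apply Fatou's lemma. Using also $\sum_qp_qg_{q,p}=1$, we get
$$
I_q:=\int g_{z,p}\,g_{q,p}\le V(z)\quad\text{for all }q\in Q,\qquad \sum_qp_qI_q=V(z).
\tag{A.1}
$$

**(b)** Keep $z$ and $p$ as above. For any $z'$ and $p'$, the Cauchy–Schwarz inequality and (A.1) give
$$
F\Big(\frac{z+z'}2,p\Big)^2\le F(z',p')\int\frac{e^{\langle z,u\rangle}Z_{p'}(u)}{Z_p(u)^2}\,du
=F(z',p')\sum_qp'_qI_q\le F(z',p')\,V(z).
$$
Thus $\log V(z')\ge2\log F(\frac{z+z'}2,p)-\log V(z)$, with equality at $z'=z$. The right-hand side is strictly convex in $z'$ by Hölder's inequality. A function that is touched from below at every point by a strictly convex function is itself strictly convex.

**(c)** The first statement follows from (a). For the second, a nonregular tuple with an interior exemplar has two interior exemplars, say $q_1$ and $q_2$, with $V(q_1)=V(q_2)$.

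Deleting $q_1$ does not change $V$. Indeed, $q_1$ is a convex combination of the other exemplars, and moving its mass onto them can only increase $Z_p$. So once the other exemplars are fixed, $q_1$ must lie in a level set of a fixed strictly convex function. Such a set meets every line in at most two points and is therefore null. Fubini's theorem finishes the proof.

In the simplex example, the same argument puts $p^*$ on the vertices. A translation of $u$ then shows that $F(q^*,p)\propto\prod_ip_i^{-\pi_i}$, which is minimized at $p=\pi$. $\blacksquare$

### A.3 Proof of Theorem 4

**A good event.** Since $\mathcal X$ is a convex body, $\mathrm{vol}(B(x,s)\cap\mathcal X)\ge cs^d$ for $x\in\mathcal X$ and $s\le1$. The Voronoi cells in $\mathcal X$ of a maximal $b$-separated subset therefore have diameter at most $2b$ and volume between $cb^d$ and $Cb^d$.

Let $\mathcal E_b$ be the event that every cell contains at most $Cnb^d$ training points, of which at least $cnb^d$ have $Y_j>t_*$. By Chernoff bounds, $\mathbb P(\mathcal E_b^c)\le Cb^{-d}e^{-cnb^d}\le1/n$.

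Suppose that $\log G$ is $(C/b)$-Lipschitz. Then $G$ varies by a bounded factor on each cell. So on $\mathcal E_b$, for $t_\ell\le t_*$,
$$
cn\int_{\mathcal X}G\ \le\ M_\ell(G)\ \le\ \sum_{j=1}^nG(X_j)\ \le\ Cn\int_{\mathcal X}G .
\tag{A.2}
$$
This applies to every component $h^q_\ell$, whose logarithm is $(\mathrm{diam}(Q)/b)$-Lipschitz.

**Stability of the best bump.** Put $\psi_q=\psi\,g_{q,p^*}$. The functions $\psi$ and $\psi_q$ are positive and log-concave, and they are integrable by (A.1). Hence they are bounded by $Ce^{-c\|u\|}$. For a measure $\nu$, write $\nu\varphi=\int\varphi\,d\nu$.

**Lemma 8.** *There are constants $c,\delta_0>0$ and a finite family $\mathcal F$, consisting of $\psi$, the $\psi_q$, and indicators of cubes, with the following property. Let $\nu$ be a finite measure with*
$$
\delta:=\max_{\varphi\in\mathcal F}\Big|\nu\varphi-\frac1{V^*}\int\varphi\Big|\le\delta_0 .
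$$
*Then for every $p$:*

*(i) $\nu g_{q,p}\ge1+c$ for all $q\ne q^*$;*

*(ii) $\nu g_{q^*,p}\ge\nu\psi-\delta\|p-p^*\|_1+c\|p-p^*\|_1^2$.*

*Proof.* We use the following Riemann sum observation. Consider a uniformly bounded, equicontinuous family of functions on a cube $W$. Split $W$ into small enough subcubes, put their indicators in $\mathcal F$, and take $\delta_0$ small. Then $\nu(g\mathbf 1_W)$ is as close as we like to $\frac1{V^*}\int_Wg$, uniformly over the family.

(i) By regularity, there is $c>0$ with $F(q,p)>(1+2c)V^*$ for all $q\neq q^*$ and all $p$. The sets $\{p:\int_{[-R,R]^d}g_{q,p}>(1+2c)V^*\}$ are open, increase with $R$, and cover the compact set of probability vectors. So a single cube $W=[-R,R]^d$ works for all $p$ and all $q\ne q^*$. Apply the observation to the functions $g_{q,p}$ on $W$.

(ii) Let $e=p-p^*$ and $Z_e=Z_p-Z_{p^*}$. Direct expansion gives the identity
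$$
g_{q^*,p}=\psi-\sum_qe_q\psi_q+g_{q^*,p}\,\big(Z_e/Z_{p^*}\big)^2 .
\tag{A.3}
$$
By (A.1), $\sum_qe_q\int\psi_q\le0$. Hence $-\sum_qe_q\,\nu\psi_q\ge-\delta\|e\|_1$.

The last term of (A.3) is nonnegative, and on $W$ it is at least $cZ_e^2$. By linear independence of exponentials, $\int_WZ_e^2\ge c\|e\|_1^2$. Apply the observation to the functions $Z_e^2/\|e\|_1^2$. $\blacksquare$

**A single time step.** Fix $\ell$ with $t_\ell\le t_*$. Put
$$
y=y_\ell,\qquad u=\frac{x-y}b,\qquad N=V^*nb^dr_{t_\ell}(y)\asymp nb^d,
$$
so that (3.1) reads $h^\circ_\ell=\psi(u)/N$. Let $\nu$ put mass $1/N$ at $(X_j-y)/b$ for each $j\in\mathcal R_\ell$. Let $\delta_\ell$ be the quantity $\delta$ of Lemma 8 for this measure, and define
$$
\epsilon_\ell^2=\min\{1,\ \delta_\ell^2+\Delta_\ell+1/N\}.
$$

Up to a factor that does not depend on $q$, we have $K(x,q)=K(y,q)e^{\langle q,u\rangle}$. Therefore
$$
h^q_\ell(x)=\frac{w_q}{N}\,g_{q,p}(u),\qquad\text{where}\quad
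p_q\propto K(y,q)\mathbf R_q(\ell),\quad
w_q=Np_q\frac{\mathbf D_q(\ell)}{\mathbf R_q(\ell)} .
\tag{A.4}
$$
In particular, $M_\ell(h_\ell^q)=w_q\,\nu g_{q,p}$. Let $\sigma=\sum_qw_q=Nh_\ell(y)$. Since $-\log(1-z)\ge z$,
$$
J_\ell(h_\ell)\ge\log N-\log\sigma+\sum_qw_q\,\nu g_{q,p}.
$$
We compare this with the function
$$
\frac{\psi(u)}{N+\psi(u)}=\frac{e^{\langle q^*,u\rangle}}{NZ_{p^*}(u)+e^{\langle q^*,u\rangle}},
$$
which is a limit of elements of $\mathcal H$. Its loss is at most $\log(N+1)+\nu\psi$. It follows that
$$
-\log\sigma+\sum_qw_q\,\nu g_{q,p}\le\nu\psi+\frac1N+\Delta_\ell .
\tag{A.5}
$$

**Lemma 9.** *There is a sum $\gamma_\ell$ of components of $h_\ell$ such that*
$$
|h_\ell-h_\ell^\circ|\le\frac{C\epsilon_\ell}{N}e^{-c\|u\|}+\gamma_\ell,\qquad M_\ell(\gamma_\ell)\le C(\epsilon_\ell^2+\Delta_\ell).
$$
*Moreover, there is a constant $\epsilon_0\in(0,1)$ such that $\epsilon_\ell\le\epsilon_0$ implies $w_{q^*}\ge1/2$ and $\|p-p^*\|_1\le C\epsilon_\ell$.*

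*Proof.* If $\epsilon_\ell>\epsilon_0$, take $\gamma_\ell=h_\ell$ and use the mass bound in Lemma 1.

Otherwise, write $\epsilon=\epsilon_\ell$ and $e=p-p^*$, so that $\delta_\ell\le\epsilon$. Take $\gamma_\ell=\sum_{q\ne q^*}h^q_\ell$ and let $G=M_\ell(\gamma_\ell)$. We have $|\nu\psi-1|\le\epsilon$. For small $\epsilon_0$, Lemma 8 gives
$$
\nu g_{q,p}-\nu\psi\ge c\,\nu g_{q,p}\quad(q\ne q^*),\qquad
\nu g_{q^*,p}-\nu\psi\ge c\|e\|_1^2-C\epsilon^2 .
$$
Substituting these bounds in (A.5) yields
$$
(\sigma-1-\log\sigma)+cG+c\,w_{q^*}\|e\|_1^2\le\epsilon^2+\epsilon|\sigma-1|+C\sigma\epsilon^2 .
$$
Now $\sigma-1-\log\sigma\ge(\sigma-1)^2/(2\max\{\sigma,1\})$. For small $\epsilon_0$ this first forces $\sigma\le2$, and then $|\sigma-1|\le C\epsilon$. The right-hand side is therefore at most $C\epsilon^2$, and so $G\le C\epsilon^2$.

By Lemma 8(i), $\sum_{q\ne q^*}w_q\le G$. Hence $|w_{q^*}-1|\le C\epsilon$, and consequently $\|e\|_1\le C\epsilon$.

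Finally, (A.3) gives $g_{q^*,p}\ge\psi-\sum_q|e_q|\psi_q$. The inequality $Z_p\ge(1-C\epsilon)Z_{p^*}$ gives $g_{q^*,p}\le(1+C\epsilon)\psi$. Together these show $|w_{q^*}g_{q^*,p}-\psi|\le C\epsilon e^{-c\|u\|}$. $\blacksquare$

Near the boundary of $\mathcal X$, the quantity $\delta_\ell$ is not small. There we use the following cruder bound.

**Lemma 10.** *On $\mathcal E_b$, there is a sum $\gamma_\ell$ of components of $h_\ell$ with $M_\ell(\gamma_\ell)\le4\Delta_\ell$ such that $h_\ell\le CN^{-1}e^{-c\|u\|}+\gamma_\ell$ on $\mathcal X$.*

*Proof.* If $\Delta_\ell>1$, take $\gamma_\ell=h_\ell$. Otherwise $M_\ell(h_\ell)\le4$. Call $q$ *diffuse* if $\nu g_{q,p}>8/\sigma$. Let $\gamma_\ell$ be the sum of the diffuse components, and let $G=M_\ell(\gamma_\ell)$.

The diffuse components make up a fraction at most $G/8\le1/2$ of $h_\ell(y)$. Deleting them raises the first term of $J_\ell$ by at most $G/4$, and lowers the second by at least $G$. Hence $G\le4\Delta_\ell/3$.

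Now let $q$ not be diffuse, and write $g=g_{q,p}$ and $U=(\mathcal X-y)/b$. By (A.2), $\nu g\asymp\int_Ug$ and $\nu\psi\le C$. Inequality (A.5) then gives $\sigma\ge c$, so $\int_Ug\le C$. Also, $\log g$ is $C$-Lipschitz and $g(0)=1$, so $\int_Ug\ge c$. Since $w_q\,\nu g\le4$, we get $w_q\le C$.

It remains to show that $g$ decays on $U$. Suppose that $u\in U$ and $g(u)\ge e^{-1}$. By log-concavity, $g\ge e^{-1}$ on the segment $[0,u]$, which lies in $U$. There are at least $\|u\|/2$ disjoint open unit balls centered on this segment, and each contributes at least $c$ to $\int_Ug$. So $\|u\|<R_0$ for a constant $R_0$.

Concavity of $\log g$ along rays now gives $g(u)\le e^{-\|u\|/R_0}$ for $u\in U$ with $\|u\|\ge R_0$. For $\|u\|\le R_0$, we have $g\le C$. $\blacksquare$

**Moment bounds.** Put
$$
\varrho=b^{2\alpha}+\frac1{nb^d},\qquad \chi(x)=e^{-c\,\mathrm{dist}(x,\partial\mathcal X)/b}.
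$$
Since $\mathcal X$ is a convex body, $\int_{\mathcal X}\chi\le Cb$.

The sum $H^\circ(t|x):=\sum_{t_\ell\le t}h^\circ_\ell(x)$ is an i.i.d. average:
$$
H^\circ(t|x)=\frac1n\sum_{i=1}^n\frac{D_i\mathbf 1\{Y_i\le t\}\,\psi((x-X_i)/b)}{V^*b^d\,r_{Y_i}(X_i)} .
$$
Deaths have sub-density $r_s(y)\lambda(s|y)$ in $(y,s)$. So the mean of $H^\circ(t|x)$ is
$$
\frac1{V^*b^d}\int_{\mathcal X}\psi\Big(\frac{x-y}b\Big)H(t|y)\,dy,
$$
and its variance is at most $C/(nb^d)$. Hölder continuity and the exponential decay of $\psi$ give, for $t\le t_*$,
$$
\mathbb E\big(H^\circ(t|x)-H(t|x)\big)^2\le C\big(\varrho+\chi(x)\big).
\tag{A.6}
$$

Next, condition on individual $i$ dying at location $y$ and time $t\le t_*$. The other individuals remain i.i.d. For $\varphi\in\mathcal F$, the variable $\nu\varphi$ of that step has variance at most $C/(nb^d)$ and mean
$$
\frac{n-1}{nV^*}\int_{(\mathcal X-y)/b}\varphi(u)\,\frac{r_t(y+bu)}{r_t(y)}\,du .
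$$
Since $\varphi(u)\le Ce^{-c\|u\|}$ and $\mathcal F$ is finite, the conditional mean of $\delta_\ell^2$ is at most $C(\varrho+\chi(y))$. Summing over individuals, we obtain for every measurable $\mathcal X'\subseteq\mathcal X$
$$
\frac1n\,\mathbb E\sum_{\ell:\ t_\ell\le t_*,\ y_\ell\in\mathcal X'}\epsilon_\ell^2\le C\Big(\varrho+\int_{\mathcal X'}\chi+\mathbb E\Delta\Big).
\tag{A.7}
$$

**Completing the proof.** Let $2a=\mathrm{dist}(A,\partial\mathcal X)$ and $\mathcal X'=\{y\in\mathcal X:\mathrm{dist}(y,\partial\mathcal X)\ge a\}$. We work on $\mathcal E_b$ and consider only steps with $t_\ell\le t_*$. Apply Lemma 9 when $y_\ell\in\mathcal X'$, and Lemma 10 otherwise.

In the second case, $\|x-y_\ell\|\ge a$ for $x\in A$. Apart from their terms $\gamma_\ell$, those steps contribute a total of at most $Cb^{-d}e^{-ca/b}\le Cb^\alpha$ to $\widehat H$ and to $H^\circ$. Thus, for $x\in A$ and $t\le t_*$,
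$$
|\widehat H(t|x)-H^\circ(t|x)|\le Cb^\alpha+\Phi(x)+\Gamma(x),
$$
where
$$
\Phi(x)=\frac C{nb^d}\sum_{y_\ell\in\mathcal X'}\epsilon_\ell\,e^{-c\|x-y_\ell\|/b},\qquad \Gamma=\sum_\ell\gamma_\ell .
$$
By (A.2), $\sum_\ell e^{-c\|x-y_\ell\|/b}\le Cnb^d$. The Cauchy–Schwarz inequality, together with (A.2) applied to the components in $\Gamma$, gives
$$
\int_{\mathcal X}\Phi^2+\int_{\mathcal X}\Gamma\le\frac Cn\sum_{y_\ell\in\mathcal X'}\epsilon_\ell^2+C\Delta .
\tag{A.8}
$$

To pass from hazards to survival curves, telescope the product in (2.1):
$$
0\le e^{-\widehat H}-\widehat S\le\sum_{t_\ell\le t}\frac{h_\ell^2}2\,e^{1-\widehat H}\le\frac12\max_{t_\ell\le t} h_\ell\le\frac C{nb^d}+\Gamma .
$$
Since $|\widehat S-S|\le1$ and $\min\{1,\Gamma\}^2\le\Gamma$, it follows that
$$
(\widehat S-S)^2\le C\big((H^\circ-H)^2+\varrho+\Phi^2+\Gamma\big).
$$
Integrate over $A\times[0,t_*]$, take expectations using (A.6)–(A.8), and add $\mathbb P(\mathcal E_b^c)\le1/n$. On both $A$ and $\mathcal X'$ we have $\chi\le Cb^{2\alpha}$. This proves the first bound.

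For the second bound, repeat the argument with $A=\mathcal X'=\mathcal X$, applying Lemma 9 at every step and using $\int_{\mathcal X}\chi\le Cb$. $\blacksquare$

### A.4 Proof of Corollary 5

By (A.7) with $\mathcal X'=\mathcal X$, for any fixed $\epsilon>0$, only $o_{\mathbb P}(n)$ steps up to $t_*$ have $\epsilon_\ell>\epsilon$.

**(a)** With probability tending to 1, at least $cn$ steps up to time $t$ have $\epsilon_\ell\le\epsilon_0$. At each of them, (A.4) and Lemma 9 give
$$
\mathbf D_{q^*}(\ell)/\mathbf R_{q^*}(\ell)\ge w_{q^*}/N\ge c/(nb^d).
$$
Multiplying over these steps proves the claim.

**(b)** By the proof of Claim 3(a), the support of $p^*$ contains affinely independent points $q_0,\dots,q_d$. By (A.4), for $i=1,\dots,d$,
$$
\langle q_i-q_0,y_\ell\rangle=\frac{\|q_i\|^2-\|q_0\|^2}2+b\log\frac{p_{q_i}}{p_{q_0}}-b\log\frac{\mathbf R_{q_i}(\ell)}{\mathbf R_{q_0}(\ell)} .
$$
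Replace $p$ by $p^*$ and solve this linear system for $y_\ell$. This defines the affine map. By Lemma 9, its error is at most $Cb\epsilon_\ell\le b$ whenever $\epsilon_\ell$ is below a small constant. $\blacksquare$

### A.5 Proof of Theorem 6

In all three parts, $X$ is uniform on $\mathcal X$ and censoring occurs only after $t_*$. The constant $\lambda_0>0$ is small enough that the distributions below belong to $\mathcal P$.

**(a) and (b).** For small $s$, choose $M\asymp s^{-d}$ disjoint balls $B(x_j,s)\subset A$. Put $\varphi_j(x)=\frac12s^\alpha(1-\|x-x_j\|/s)_+$. For $\omega\in\{-1,1\}^M$, let $T$ be exponential with rate $\lambda_0(1+\sum_j\omega_j\varphi_j(x))$. The survival function then has the form
$$
S_\omega(t|\cdot)=m_t+\sum_j\omega_je_{t,j},\qquad e_{t,j}=-e^{-\lambda_0t}\sinh(\lambda_0t\varphi_j),
$$
where $m_t$ does not depend on $\omega$. The functions $e_{t,j}$ are orthogonal in $L^2(A)$ and have a common squared norm of at least $ct^2s^{2\alpha+d}$.

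Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $Cns^{2\alpha+d}$. With $s=cn^{-1/(2\alpha+d)}$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the worst-case risk below by $cMs^{2\alpha+d}\ge cs^{2\alpha}$. This proves (a).

For (b), let $\mathcal I_q$ be the set of members of cluster $q$. Nobody is censored before $t_*$, so for $t\le t_*$ the product in (2.1) telescopes to
$$
\widehat S(t|x)=\frac{\sum_qK(x,q)\,|\{j\in\mathcal I_q:Y_j>t\}|}{\sum_qK(x,q)\,|\mathcal I_q|}.
$$
Allowing one more dimension for the set where all weights vanish, $\widehat S(t|\cdot)$ lies in a subspace of $L^2(A)$ of dimension at most $k+1$. This subspace is determined by $X_1,\dots,X_n$, whose law does not depend on $\omega$. Let $\Pi$ be the projection onto its orthogonal complement.

Take $M=2(k+1)$ and $s=cM^{-1/d}$. Averaging over uniform signs and using Bessel's inequality,
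$$
\mathbb E_\omega\|\Pi S_\omega(t|\cdot)\|^2\ge\sum_j\|\Pi e_{t,j}\|^2\ge(M-k-1)\,\|e_{t,1}\|^2\ge ct^2k^{-2\alpha/d}.
$$
Integrating over $t$ proves (b).

**(c)** Choose a ball $B(x_0,3a)\subset A$, and let $\lambda(t|x)=\lambda_0(1-\|x-x_0\|/a)_+$ for $t\le t_*$.

No exemplar is interior, so each $q$ has a unit vector $v_q$ with $\langle q-q',v_q\rangle\ge0$ for all $q'\in Q$. Every $h_\ell^q$ is then nondecreasing in direction $v_q$. So is $H_q:=\min\{1,\sum_{t_\ell\le t}h^q_\ell\}$.

Put $\widehat G=1-\widehat S$ and $G=1-S$. We have $\widehat G\le\min\{1,\widehat H\}\le\sum_qH_q$, and also $\widehat G\ge1-e^{-H_q}\ge H_q/2$ for each $q$. Hence
$$
\widehat G(t|x)\le2\sum_q\widehat G(t\,|\,x+2av_q).
$$
For $x\in B(x_0,a)$, each point $x+2av_q$ lies in $A$, and $G$ vanishes there. Therefore
$$
G(t|x)\le|\widehat G-G|(t|x)+2\sum_q|\widehat G-G|(t\,|\,x+2av_q).
$$
Taking $L^2$ norms over $B(x_0,a)\times[0,t_*]$ gives $c\le(2k+1)\sqrt{\mathcal L_A}$. $\blacksquare$

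### A.6 Proof of Theorem 7

We first construct a local pattern that a greedy net reproduces with positive probability. Fix a unit vector $v$.

**Lemma 11.** *There is a finite subset $\mathcal Z$ of the unit sphere that contains $\pm v$, has pairwise distances greater than $\beta$, and is at distance less than $\beta$ from every unit vector.*

*Proof.* The case $d=1$ is trivial. For $d\ge2$, take a set of maximum cardinality with the first two properties. Suppose that a unit vector $z$ is at distance at least $\beta$ from all its points.

Consider the points other than $\pm v$ that are at distance exactly $\beta$ from $z$. Move them slightly away from $z$ along the sphere, which preserves the strict separation. Since $\beta<1$, at most one of $\pm v$ is at distance exactly $\beta$ from $z$. If one is, move $z$ very slightly away from it. We can now add $z$ to the set, contradicting maximality. $\blacksquare$

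By compactness, there is $\zeta\in(0,1/4)$ with the following property. If each point of $\mathcal Z$ is moved by at most $\zeta$, then the moved points remain more than $\beta$ apart, and every $u$ with $1-\zeta\le\|u\|\le1+\zeta$ is within $\beta$ of one of them.

Let $\xi\in(0,\zeta/8]$ be a constant to be chosen later. Below, $c$ and $C$ do not depend on $\xi$.

**Special sites.** By continuity of $S$, there are a ball $A\subset\mathcal X$, a time $t_0<t_*$ and a constant $c_0>0$ such that $1-S\ge c_0$ on $[t_0,t_*]\times A$. Choose at least $c\tau^{-d}$ *sites* $o$ such that the balls $B(o,2\tau)$ are disjoint and contained in $A$.

Call a site $o$ *special* if the first $|\mathcal Z|$ training points to fall in $B(o,2\tau)$ land, in a prescribed order, in the balls
$$
B\big(o+(1-4\xi)\tau z,\ \xi\tau\big),\qquad z\in\mathcal Z .
$$
The density $f$ lies between $\theta$ and $L$, and $n\tau^d\to\infty$. So for large $n$, each site is special with probability at least $\pi_\xi$, for some $\pi_\xi>0$ that does not depend on $n$.

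At a special site, all of these first points become exemplars. They are more than $\beta\tau$ apart, and every earlier point lies outside $B(o,2\tau)$. They also prevent any other exemplar from having distance to $o$ in $[(1-\zeta)\tau,(1+\zeta)\tau]$. Every exemplar is therefore either *inner*, within $(1-3\xi)\tau$ of $o$, or farther than $(1+\zeta)\tau$ from $o$.

Say that $x$ *sees* $q$ if $\|x-q\|\le\tau$. Then:

1. Points of $B_o:=B(o,3\xi\tau)$ see exactly the inner exemplars. Hence each $h_\ell$ varies on $B_o$ by a factor of at most $\kappa^2$.
2. Points of $B(o,\zeta\tau)$ see only inner exemplars.
3. A point that sees both exemplars associated with $\pm v$ lies in $\Lambda_o:=B(o,\sqrt{10\xi}\,\tau)$. This follows from the parallelogram law, since $(1+\xi)^2-(1-4\xi)^2\le10\xi$.

We work on the event $\mathcal E_{\xi\tau}$ of Section A.3, whose probability tends to 1. Fix a step with $t_\ell\le t_*$.

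**Deaths outside $\Lambda_o$.** In the representation of $h_\ell$ as an element of $\mathcal H$, send the denominator coefficient $a_q'$ to infinity for every exemplar $q$ that $y_\ell$ does not see. This leaves $h_\ell(y_\ell)$ unchanged and does not increase $h_\ell$ anywhere. By properties 1 and 3, it sends $h_\ell$ to zero on $B_o$ for every special site with $y_\ell\notin\Lambda_o$.

The loss $J_\ell$ falls by at least the mass removed, so that mass is at most $\Delta_\ell$. Each $B_o$ contains a cell, and hence at least $cn(\xi\tau)^d$ survivors. By property 1,
$$
\sum_{o\text{ special}:\ y_\ell\notin\Lambda_o}\ \sup_{B_o}h_\ell\le\frac{C\Delta_\ell}{n(\xi\tau)^d}.
\tag{A.9}
$$

**Deaths inside $\Lambda_o$.** Let $o$ be special, $x\in B_o$, and let $q$ be inner. By properties 1 and 2,
$$
h^q_\ell(x')\ge\kappa^{-2}h^q_\ell(x)\qquad\text{for all }x'\in B(o,\zeta\tau)\cap B(q,\tau).
$$
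This set contains a ball of radius $\zeta\tau/2$. Cells have diameter at most $\zeta\tau/4$, so the set contains at least $cn\tau^d$ survivors. Summing over the inner exemplars and using Lemma 1,
$$
\sup_{B_o}h_\ell\le\frac{C\,M_\ell(h_\ell)}{n\tau^d}\le\frac{C(1+\Delta_\ell)}{n\tau^d}.
\tag{A.10}
$$
The balls $\Lambda_o$ are disjoint, and each contains at most $Cn\xi^{d/2}\tau^d$ training points.

**Completing the proof.** Sum (A.9) and (A.10) over the steps. For each special site we obtain
$$
\sup_{x\in B_o}\widehat H(t_*|x)\le C_1\xi^{d/2}+U_o,
\qquad\text{where }U_o\ge0\text{ and }\sum_oU_o\le C\xi^{-d}\tau^{-d}\Delta .
$$
The constant $C_1$ does not depend on $\xi$. Fix $\xi$ so small that $C_1\xi^{d/2}\le c_0/4$.

All but at most $C\xi^{-d}\tau^{-d}\Delta$ of the special sites then satisfy $1-\widehat S\le\widehat H\le c_0/2$ on $[0,t_*]\times B_o$. Each such site contributes at least $c(\xi\tau)^d$ to $\mathcal L_{\mathcal X}$, because $1-S\ge c_0$ on $[t_0,t_*]\times B_o$. Taking expectations, for large $n$,
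$$
\mathbb E\mathcal L_{\mathcal X}\ge c\,\xi^d\big(\pi_\xi-\mathbb P(\mathcal E_{\xi\tau}^c)\big)-C\,\mathbb E\Delta .
$$
The right-hand side tends to $c\,\xi^d\pi_\xi>0$. $\blacksquare$

## References

M. Bladt, A. Henzi, B. van den Heuvel, and J. Ziegel. Survival isotonic distributional regression. arXiv:2608.02914, 2026.

C. C. Brown. On the use of indicator variables for studying the time-dependence of parameters in a response-time model. *Biometrics*, 31(4):863–872, 1975.

G. H. Chen. Survival kernets: Scalable and interpretable deep kernel survival analysis with an accuracy guarantee. *Journal of Machine Learning Research*, 25(40):1–78, 2024.

L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22, 2021.

M. C. Jones, S. J. Davies, and B. U. Park. Versions of kernel-type regression estimators. *Journal of the American Statistical Association*, 89:825–832, 1994.

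O. Kerem and R. Weiss. On error and compression rates for prototype rules. In *AAAI Conference on Artificial Intelligence*, 2023.

S. Kpotufe and N. Verma. Time-accuracy tradeoffs in kernel prediction: controlling prediction quality. *Journal of Machine Learning Research*, 18(44):1–29, 2017.

H. Lee, H. Shin, G. Nam, and H. Lee. Dual mixture-of-experts framework for discrete-time survival analysis. arXiv:2510.26014, 2025.

C. Lu, J. Goeman, and H. Putter. Maximum likelihood estimation in the additive hazards model. *Biometrics*, 79, 2023.

Y. P. Mack and H.-G. Müller. Derivative estimation in nonparametric regression with random predictor variable. *Sankhyā, Series A*, 51:59–72, 1989.

H. D. Nguyen, L. R. Lloyd-Jones, and G. J. McLachlan. A universal approximation theorem for mixture-of-experts models. *Neural Computation*, 28(12), 2016.

X. Shen and G. H. Chen. Deep kernel Aalen-Johansen estimator: An interpretable and flexible neural net framework for competing risks. In *Machine Learning for Health*, 2025.

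A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
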